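# Asynchronous functional linear regression under smooth unmeasured confounding: minimax rates in reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal imaging studies record scans and outcomes at a few mismatched times, and they rarely record every factor that affects both. We ask whether the functional slope can be recovered when the regression error contains a process that depends arbitrarily on the covariate but is smoother in time. We assume that the covariate has the same noninteger regularity $H$ in every direction, that the confounder has regularity $\alpha>H$, and that visit times are noninformative with a smooth positive density. Two scans and one response per subject then suffice for estimation, and one of each suffices for testing. In contrast, no fixed finite visit schedule suffices for either task. For a slope with smoothness index $k\ge1$ and $M\ge2$ error-free scans per subject, the minimax estimation rate is
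$$n^{-1/\{2+1/k+q/(\alpha-H)\}},\qquad q=1+3H+\min_{j=0,\dots,M-1}|H-j|,$$
with $n$ replaced by $n\log n$ when the minimum is tied. We also obtain the minimax separation rate for testing and the corresponding rates for synchronous visits and noisy scans. With noisy scans, synchronous and asynchronous visits give the same rates. The rates are attained by penalized procedures with signed kernels, tuned using $H$, $\alpha$ and $k$.

**KEYWORDS**

asynchronous longitudinal functional data, divided differences, minimax rate, reproducing kernel Hilbert space, unmeasured confounding

## 1 | INTRODUCTION

Our question comes from the analysis of the Alzheimer's Disease Neuroimaging Initiative (ADNI) data by Li et al. (2023). They regressed a cognitive score on regional brain volume curves, with at most six scans per subject and with scores recorded at other times. Fewer regions were significant after adjustment for age, education, diagnosis and genotype, so it is natural to ask about factors that were not recorded. Their paper also suggests a way to deal with such factors. Its theory assumes an error process with a twice differentiable covariance, whereas its simulated covariates are Ornstein–Uhlenbeck processes in time. Can a gap in smoothness of this kind replace orthogonality between the error and the covariate, when each subject is seen only a few times?

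To answer this question, we study the model
$$Y_{ij}=\int_0^1X_i(T_{ij},u)\beta_0(u)\,du+U_i(T_{ij})+\epsilon_{ij},\qquad W_{il}=X_i(S_{il},\cdot)+e_{il}.\tag{1}$$
For independent and identically distributed subjects $i=1,\dots,n$, we observe responses $(T_{ij},Y_{ij})$, $j\le L$, and scans $(S_{il},W_{il})$, $l\le M$. The numbers $L$ and $M$ are fixed, and all times lie in $[0,1]$. The terms $\epsilon_{ij}$ and $e_{il}$ are exogenous errors. The process $U_i$ is unobserved, and its dependence on $X_i$ is unrestricted.

Existing methods for asynchronous data do not allow such a term. These include kernel weighting (Cao et al., 2015; Li et al., 2022, 2023) and functional calibration, which is root-$n$ consistent for scalar covariates (Chang et al., 2023). Sun et al. (2023) allowed a longitudinal covariate to be omitted, provided that it is uncorrelated with the included one. Li et al. (2026) treated confounded functional exposures by means of instrumental variables.

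The idea that a rough exposure can be separated from a smooth confounder is well known in spatial statistics (Paciorek, 2010; Guan et al., 2023). The closest results are those of Datta and Stein (2025), who gave necessary and sufficient conditions for consistent estimation from one densely observed pair of Gaussian fields, and Huang (2026), who obtained minimax rates for a scalar slope from finitely many spectral modes with known spectra. Kneip et al. (2016, 2026) used local variation of fully observed curves to separate pointwise effects from integral effects. These methods operate on densely observed trajectories. In model (1), a subject may supply a single response, so that no increment of the response is ever observed.

We make three contributions. First, we construct a reproducing kernel Hilbert space (RKHS) estimator that removes the confounder by pooling signed weights across subjects. It needs no instrument, stationarity or Gaussianity, and the visit density may be unknown. Second, under the assumptions of Section 3, we determine the minimax estimation rate, including logarithmic factors, for every noninteger $H$ and every $M\ge2$. We do so for asynchronous and synchronous visits and for exact and noisy scans. Third, we determine the minimax separation rate for testing $\beta_0=0$, and we identify designs under which estimation or testing is impossible. To our knowledge, even consistency under such confounding was not previously available for sparse asynchronous data.

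Section 2 constructs the estimator, and Section 3 gives its rate and the matching lower bound. Section 4 treats testing. Section 5 works out three examples, and Section 6 discusses limitations. Proofs are collected in the Supporting Information.

## 2 | RKHS-BASED ESTIMATION

### 2.1 | RKHS and sampling designs

Write $(f,g)$ for the inner product of $L^2[0,1]$ and $X(t)$ for $X(t,\cdot)$. All processes are jointly measurable, and $\sup_tE(X(t),X(t))<\infty$. Let $\mathcal H$ be an RKHS on $[0,1]$ with continuous kernel $R$ and inner product $J$, for example a Sobolev space with its full norm. We measure error in the prediction norm $\|\gamma\|_V=V(\gamma,\gamma)^{1/2}$, where
$$V(\gamma,\gamma')=\int_0^1E\{(X(t),\gamma)(X(t),\gamma')\}\,dt=(\mathcal C\gamma,\gamma').$$

A design is *asynchronous* if the $M+L$ visit times of a subject have a joint density. It is *synchronous* if $L=M\ge2$, $T_{ij}=S_{ij}$, and the $M$ times have a joint density. Visits are labeled in random order. Scans are *exact* if $e_{il}=0$ is assumed, and *noisy* otherwise.

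Throughout, $H>0$ is not an integer and $\alpha>H$. For exact scans with $M\ge2$, put
$$r=\min(M-2,\lfloor H\rfloor),\qquad h=\min(1,H-r).$$
In all other cases put $r=h=0$.

### 2.2 | Estimation

Let $\psi$ be the Legendre polynomial of degree $\lceil\alpha\rceil$ on $[0,1]$, extended by zero. For a bandwidth $0<b\le1/2$ and $v\in[0,1-b]$, put $\psi_v(t)=b^{-1}\psi\{(t-v)/b\}$, $\bar X_v=\int\psi_vX\,dt$ and $\bar U_v=\int\psi_vU\,dt$. Define
$$\Gamma_b(\gamma,\gamma')=b^{-2H}\int_0^{1-b}E\{(\bar X_v,\gamma)(\bar X_v,\gamma')\}\,dv,$$
$$B_b(\gamma)=b^{-2H}\int_0^{1-b}E\{\bar U_v(\bar X_v,\gamma)\}\,dv,\qquad c_b(\gamma)=\Gamma_b(\beta_0,\gamma)+B_b(\gamma).$$
The filter $\psi_v$ reduces $X$ to order $b^H$ and $U$ to order $b^\alpha$, so $B_b$ is small. We cannot compute $\bar X_v$ for any subject, but we can estimate $\Gamma_b$ and $c_b$.

Suppose that $M\ge2$. Let
$$Z_i=(S_{i1},\dots,S_{i,r+2},T_{i1})\quad\text{or}\quad Z_i=(S_{i1},\dots,S_{i,r+2})$$
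in the asynchronous or synchronous design, respectively. Let $N$ be the dimension of $Z_i$, let $\rho$ be its density, and let $Y_i$ be the response recorded at its last coordinate. Using square brackets for divided differences of the observed scans, put
$$D_i=W_i[S_{i1},S_{i3},\dots,S_{i,r+2}]-W_i[S_{i2},S_{i3},\dots,S_{i,r+2}].$$
When $r=0$, this is $W_{i1}-W_{i2}$. For $M=1$, which is used only in Section 4, take $Z_i=(S_{i1},T_{i1})$, $N=2$ and $D_i=W_{i1}$.

Let $\pi_{2,v}$ be the probability density on $[0,1]$ proportional to $(b+|s-v|)^{-2h}$. For $l\ge3$, let $\pi_{l,v}$ be the uniform density on $[v,v+b]$. With $\omega(s)=\prod_{l=3}^{r+2}(s-z_l)$ and empty products equal to one, define two signed kernels on $[0,1]^N$:
$$K_b(z)=b^{-2H}\omega(z_1)\int_0^{1-b}\psi_v(z_1)\psi_v(z_N)\prod_{l=2}^{N-1}\pi_{l,v}(z_l)\,dv,$$
$$Q_b(z)=-\tfrac12b^{-2H}\omega(z_1)\omega(z_2)\int_0^{1-b}\psi_v(z_1)\psi_v(z_2)\prod_{l=3}^{r+2}\pi_{l,v}(z_l)\,dv.$$
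The contrasts $D_i$ are generalized increments in the sense of Matheron (1973). Pooling products across subjects follows Yao et al. (2005).

We estimate $\rho$ from the second half of the subjects. Divide $[0,1]^N$ into $\lceil n^{1/(2N)}\rceil^N$ equal cubes, and let $\tilde\rho$ be the orthogonal series estimator in the space of piecewise polynomials of degree less than $N$. Put $\hat\rho=\max\{\tilde\rho,1/(2A)\}$, where $1/A$ is a lower bound for $\rho$. For $i\le n/2$, set
$$\mathsf k_i=\frac{2K_b(Z_i)Y_i}{n\hat\rho(Z_i)},\qquad \mathsf q_i=\frac{2Q_b(Z_i)}{n\hat\rho(Z_i)},$$
and define $\hat c(\gamma)=\sum_i\mathsf k_i(D_i,\gamma)$ and $\hat\Gamma(\gamma,\gamma')=\sum_i\mathsf q_i(D_i,\gamma)(D_i,\gamma')$. Leftover subjects are discarded whenever the sample is split.

If $\hat\Gamma+\lambda J$ is positive definite, the estimator $\hat\beta$ is the maximizer over $\mathcal H$ of
$$\hat c(\beta)-\tfrac12\hat\Gamma(\beta,\beta)-\tfrac\lambda2J(\beta,\beta).\tag{2}$$
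Otherwise we set $\hat\beta=0$. A representer theorem like that of Yuan and Cai (2010) holds despite the signed weights.

**Theorem 1.** *If $\lambda>0$ and $\hat\Gamma+\lambda J$ is positive definite, then $\hat\beta=\sum_i\mathsf x_iRD_i$, where $RD_i=\int R(\cdot,u)D_i(u)\,du$. The vector $\mathsf x$ is the unique solution of $\{\operatorname{diag}(\mathsf q)\mathsf G+\lambda I\}\mathsf x=\mathsf k$, with $\mathsf G_{ii'}=(D_i,RD_{i'})$.*

## 3 | ASYMPTOTIC PROPERTIES

Write $\|\cdot\|_4$ for the norm of $L^4(P)$. For a real process $F$, an exponent $a>0$ and $m=\lceil a\rceil-1$, define
$$\|F\|_{(a)}=\max_{j\le m}\sup_t\|F^{(j)}(t)\|_4+\sup_{s\ne t}\frac{\|F^{(m)}(s)-F^{(m)}(t)\|_4}{|s-t|^{a-m}},$$
with derivatives taken in $L^4(P)$. Fix $A\ge1$. Constants in $\lesssim$ and $\asymp$ depend only on $A,H,\alpha,k,M$ and $L$.

**Assumption 1.** The visit times are independent of $(X,U)$, and their joint density is at most $A$. The density $\rho$ is at least $1/A$, and its partial derivatives up to order $N$ are continuous and bounded by $A$.

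**Assumption 2.** For all $\gamma\in\mathcal H$ and $0<b\le1/2$,
$$\|(X(\cdot),\gamma)\|_{(H)}\le A\|\gamma\|_V,\qquad\Gamma_b(\gamma,\gamma)\ge A^{-1}\|\gamma\|_V^2.$$

**Assumption 3.** The confounder satisfies $\|U\|_{(\alpha)}\le A$.

Independent uniform visit times satisfy Assumption 1. Assumption 2 says that every linear functional of the covariate has regularity exactly $H$. It holds for a centered Gaussian covariate with covariance $\kappa(s-t)\mathcal C$ if $\kappa(0)=1$ and the spectral density of $\kappa$ is of order $(1+|\xi|)^{-2H-1}$. Assumption 3 constrains only the marginal law of $U$. The inequality $\alpha>H$ cannot be dropped, since otherwise a small effect $(X(t),\beta_0)$ could be absorbed into $U(t)$.

**Assumption 4.** The scan errors are independent, identically distributed and centered. They are independent of the times and $(X,U)$, and $\|(e_{il},\gamma)\|_4\le A\|\gamma\|_V$ for $\gamma\in\mathcal H$. Each $\epsilon_{ij}$ has mean zero given the times, $X_i$ and the scan errors, and has fourth moment at most $A^4$ given the times.

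**Assumption 5.** There is a complete system $\{\varphi_\nu\}$ in $\mathcal H$ with $V(\varphi_\nu,\varphi_\mu)=\delta_{\nu\mu}$ and $J(\varphi_\nu,\varphi_\mu)=\tau_\nu\delta_{\nu\mu}$, where $A^{-1}\nu^{2k}\le\tau_\nu\le A\nu^{2k}$ and $k\ge1$. The slope satisfies $J(\beta_0,\beta_0)\le1$.

Response errors may be correlated within a subject. Assumption 5 is the usual eigenvalue condition (Shang & Cheng, 2015; Li et al., 2023), without a growth condition on the eigenfunctions.

Fix the law of the visit times, the form $V$ and the type of scan, and let $\mathcal P$ be the class of models (1) that satisfy Assumptions 1–5. Our procedures use neither $V$ nor $\rho$, whereas the lower bounds hold with both known. The rates depend on the design through the exponent $q$ in Table 1.

**TABLE 1** The design exponent

| Scans | Asynchronous visits | Synchronous visits |
|---|---|---|
| Exact | $q=1+3H+\min_{j=0,\dots,M-1}\lvert H-j\rvert$ | $q=3H+\min_{j=1,\dots,M-1}\lvert H-j\rvert$ |
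| Noisy | $q=1+4H$ | $q=1+4H$ |

Let $\iota=1$ if the scans are exact and the relevant minimum is attained twice, and let $\iota=0$ otherwise. Define
$$n_b=nb^q\{\log(1/b)\}^\iota,\qquad\zeta_n=\{n(\log n)^\iota\}^{-1/\{2+1/k+q/(\alpha-H)\}}.$$

**Theorem 2.** *Suppose that Assumptions 1–5 hold and $M\ge2$. If $b\le1/2$ and $n_b\lambda^{1/k}\to\infty$, then, uniformly over $\mathcal P$,*
$$\|\hat\beta-\beta_0\|_V=O_p\{(n_b\lambda^{1/(2k)})^{-1/2}+\lambda^{1/2}+b^{\alpha-H}\}.\tag{3}$$
*In particular, $\lambda=\zeta_n^2$ and $b=\zeta_n^{1/(\alpha-H)}$ give the rate $\zeta_n$. The last term of (3) is absent if $U$ is a random polynomial of degree less than $\lceil\alpha\rceil$.*

**Theorem 3.** *Suppose that Assumptions 1–5 hold, $M\ge2$, and $A$ exceeds a constant depending on $H$ and $\alpha$. Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}P(\|\tilde\beta-\beta_0\|_V\ge c\zeta_n)\ge1/7,$$
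*where the infimum is over all estimators that use the $M$ scans and $L$ responses of every subject.*

Thus $\zeta_n$ is the minimax rate. A heuristic calculation explains the sawtooth in Table 1. The signal at scale $b$ has size $b^{2H}$. One response and $j+1$ scans fall within distance $b$ of each other with probability of order $b^{j+1}$, and a $j$th difference of these scans has variance of order $b^{2\min(j,H)}$. Such clusters therefore supply information
$$b^{4H+j+1-2\min(j,H)}=b^{1+3H+|H-j|},$$
which is largest for the available integer $j$ nearest to $H$.

The table also gives the cost of asynchrony under confounding. With exact scans, mismatched visits raise $q$ by $\min(1,2H)$. With noisy scans, they do not change the rate. In the asynchronous design, any fixed number of responses gives the same rate as one.

## 4 | HYPOTHESIS TESTING

We now test $H_0:\beta_0=0$ with $U$ unspecified, and we allow $M=1$ in the asynchronous design. Split the subjects into three equal parts. Apply the construction of $\hat c$ separately to the first two parts to obtain $\hat c_1$ and $\hat c_2$. Let $\hat V(\gamma,\gamma')$ be the average of $(W_{i1},\gamma)(W_{i1},\gamma')$ over the third part. Define
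$$\mathcal T_n=\hat c_2(\hat\gamma),\qquad\text{where}\quad(\hat V+\lambda J)(\hat\gamma,\cdot)=\hat c_1(\cdot).$$
Using independent factors removes the diagonal bias of a squared norm, as in Chen and Qin (2010). Put
$$\eta_n=\{n(\log n)^\iota\}^{-1/\{2+1/(2k)+q/(\alpha-H)\}}.$$

**Theorem 4.** *Suppose that Assumptions 1–5 hold, and let $a_n\to\infty$.*

*(a) Take $\lambda=\eta_n^2$ and $b=\eta_n^{1/(\alpha-H)}$, and reject when $\mathcal T_n>a_n\eta_n^2$. Uniformly over $\mathcal P$, the rejection probability tends to zero when $\beta_0=0$ and to one when $\|\beta_0\|_V\ge a_n\eta_n$.*

*(b) Let $A$ be as in Theorem 3. For any sequence of tests of $\beta_0=0$ against $\|\beta_0\|_V\ge\eta_n/a_n$, the sum of the two maximal error probabilities over $\mathcal P$ has lower limit at least one.*

One scan and one response per subject, at mismatched times, therefore give a consistent test. The next result shows that the mismatch is essential here, and that a second scan is essential for estimation.

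**Theorem 5.** *Let $A$ be as in Theorem 3, and let the visit times be independent of $(X,U)$. In each case below, two models satisfying Assumptions 2–5 give the same law to the observed data.*

*(a) If, for some $b_0>0$, every lag $|S_{il}-T_{ij}|$ is almost surely either zero or at least $b_0$, then one model can have zero slope and the other a nonzero slope.*

*(b) If $M=1$, then the slopes can be $\beta$ and $2\beta$ for some $\beta\ne0$.*

Part (a) covers every fixed finite schedule, as well as a single synchronous visit at a random time. Identification over the class therefore requires scans and responses that are close in time without being simultaneous.

## 5 | EXAMPLES

The following examples are analytic consequences of the theorems.

**Example 1.** A separable Gaussian covariate with time correlation $e^{-|s-t|}$, the correlation simulated by Li et al. (2023), has $H=1/2$. A centered Gaussian confounder with a twice continuously differentiable covariance satisfies Assumption 3 with $\alpha=1$. For every $M\ge2$, the minimax estimation rates are

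- $(n\log n)^{-k/(8k+1)}$ for exact scans and asynchronous visits;
- $n^{-k/(6k+1)}$ for exact scans and synchronous visits;
- $n^{-k/(8k+1)}$ for noisy scans under either design.

**Example 2.** Let $H=7/4$, so that the covariate is differentiable in time. With exact scans and asynchronous visits, $q$ equals $8$, $7$ and $13/2$ for $M=1$, $M=2$ and $M\ge3$. The first value applies only to testing. A third scan improves both rates, but a fourth does not.

**Example 3.** Suppose that $U$ consists of a subject-specific intercept and linear trend, both dependent on $X$ in an arbitrary way. Take $\alpha>\max(H,1)$, a fixed $b$ and $\lambda=n^{-2k/(2k+1)}$. For $M\ge2$, Theorem 2 gives $n^{-k/(2k+1)}$, the optimal rate of ordinary functional linear regression (Cai & Yuan, 2012). Li et al. (2023) obtained the slower rate $n^{-4k/\{5(2k+1)\}}$ without confounding, under different assumptions that allow $M=1$.

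## 6 | DISCUSSION

The results have several limits. The tuning uses $H$, $\alpha$ and $k$, and the test is consistent but is not calibrated to a nominal level. Integer $H$, regularity that varies with the direction $\gamma$, and informative visits are not covered. Theorem 3 shows that very large samples are unavoidable when $\alpha-H$ is small.

The parameter $\beta_0$ is an instantaneous effect. A cumulative effect such as $\int_0^t(X(s),\gamma)\,ds$ has regularity $H+1$ and is treated as part of $U$. Whether regional brain volumes are rougher in time than their confounders is an empirical question, and we draw no conclusion about the ADNI data.

## REFERENCES

Cai, T.T. & Yuan, M. (2012) Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, 107, 1201–1216.

Cao, H., Zeng, D. & Fine, J.P. (2015) Regression analysis of sparse asynchronous longitudinal data. *Journal of the Royal Statistical Society: Series B*, 77, 755–776.

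Chang, X., Li, Y. & Li, Y. (2023) Asynchronous and error-prone longitudinal data analysis via functional calibration. *Biometrics*, 79, 3374–3387.

Chen, S.X. & Qin, Y.L. (2010) A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 808–835.

Datta, A. & Stein, M.L. (2025) Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

de Boor, C. (2005) Divided differences. *Surveys in Approximation Theory*, 1, 46–69.

Delyon, B. & Portier, F. (2016) Integral approximation by kernel smoothing. *Bernoulli*, 22, 2177–2208.

Guan, Y., Page, G.L., Reich, B.J., Ventrucci, M. & Yang, S. (2023) Spectral adjustment for spatial confounding. *Biometrika*, 110, 699–719.

Huang, X. (2026) The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

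Ingster, Y.I. & Suslina, I.A. (2003) *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Kneip, A., Liebl, D. & Otto, S. (2026) Combining concurrent and historical functional linear regression. arXiv:2608.19874.

Kneip, A., Poß, D. & Sarda, P. (2016) Functional linear regression with points of impact. *Annals of Statistics*, 44, 1–30.

Li, T., Fan, E., Li, T. & Zhu, H. (2026) Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.

Li, T., Li, T., Zhu, Z. & Zhu, H. (2022) Regression analysis of asynchronous longitudinal functional and scalar data. *Journal of the American Statistical Association*, 117, 1228–1242.

Li, T., Zhu, H., Li, T. & Zhu, H. (2023) Asynchronous functional linear regression models for longitudinal data in reproducing kernel Hilbert space. *Biometrics*, 79, 1880–1895.

Matheron, G. (1973) The intrinsic random functions and their applications. *Advances in Applied Probability*, 5, 439–468.

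Paciorek, C.J. (2010) The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science*, 25, 107–125.

Shang, Z. & Cheng, G. (2015) Nonparametric inference in generalized functional linear models. *Annals of Statistics*, 43, 1742–1773.

Sun, Z., Cao, H., Chen, L. & Fine, J.P. (2023) Regression analysis of longitudinal data with mixed synchronous and asynchronous longitudinal covariates. arXiv:2305.17715.

Tsybakov, A.B. (2009) *Introduction to nonparametric estimation*. New York: Springer.

Yao, F., Müller, H.G. & Wang, J.L. (2005) Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 577–590.

Yuan, M. & Cai, T.T. (2010) A reproducing kernel Hilbert space approach to functional linear regression. *Annals of Statistics*, 38, 3412–3444.

## SUPPORTING INFORMATION

We write $E_z$ for expectation given $Z=z$ and omit the subject index where possible. The facts about divided differences that we use are in de Boor (2005). Put
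$$\Lambda_b=\int_0^1(b+x)^{-2h}dx,\qquad\mathcal I(b)=\begin{cases}b^{4H+N-2r-2}\Lambda_b,&N\ge3,\\ b^{4H+1-2h},&N=2.\end{cases}$$
The integral $\Lambda_b$ has order $1$, $\log(1/b)$ or $b^{1-2h}$ when $h<1/2$, $h=1/2$ or $h>1/2$, respectively. Substituting $r$, $h$ and $N$ in each case of Table 1 gives
$$n\mathcal I(b)\asymp n_b.\tag{S1}$$

### S1 | Proof of Theorem 1

Since $\hat\Gamma$ has finite rank, positive definiteness of $\hat\Gamma+\lambda J$ implies coercivity. Hence (2) has a unique maximizer, characterized by
$$\lambda\hat\beta=\sum_i\{\mathsf k_i-\mathsf q_i(D_i,\hat\beta)\}RD_i.$$
Taking $\mathsf x_i=\lambda^{-1}\{\mathsf k_i-\mathsf q_i(D_i,\hat\beta)\}$ gives the representation and the linear system.

If $\mathsf x$ solves the homogeneous system, then $\sum_i\mathsf x_iRD_i$ is in the null space of $\hat\Gamma+\lambda J$ and so vanishes. It follows that $\mathsf G\mathsf x=0$, and hence $\mathsf x=0$. ∎

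### S2 | Moment bounds

Statements involving $Q_b$ or $\hat\Gamma$ assume $M\ge2$.

**Lemma 1.** *For $\gamma,\gamma'\in\mathcal H$,*
$$\int K_b(z)E_z\{Y(D,\gamma)\}\,dz=c_b(\gamma),\qquad\int Q_b(z)E_z\{(D,\gamma)(D,\gamma')\}\,dz=\Gamma_b(\gamma,\gamma').$$
*Moreover, $|B_b(\gamma)|\lesssim b^{\alpha-H}\|\gamma\|_V$.*

*Proof.* Let $F(s)=X[s,z_3,\dots,z_{r+2}]$. By Newton's formula, $X-\omega F$ is a polynomial of degree less than $r$. Since $\omega$ has degree $r<\lceil\alpha\rceil$,
$$\int\psi_v\,\omega F\,ds=\bar X_v,\qquad\int\psi_v\,\omega\,ds=0.\tag{S2}$$
By Assumptions 1 and 4,
$$E_z\{Y(D,\gamma)\}=E\big[\{(X(z_N),\beta_0)+U(z_N)\}\,(F(z_1)-F(z_2),\gamma)\big],$$
with $F(z_2)$ omitted if $M=1$. For fixed $v$, integrate first over $z_1$. By (S2), this replaces $F(z_1)-F(z_2)$ by $\bar X_v$. The densities $\pi_{l,v}$ then integrate to one, and integration over $z_N$ and $v$ gives $c_b(\gamma)$.

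For the second identity, expand $E_z\{(D,\gamma)(D,\gamma')\}$. Every term that is free of $z_1$ or of $z_2$ integrates to zero by (S2). This includes the covariance of the scan errors. Each of the two cross terms contributes $\Gamma_b(\gamma,\gamma')/2$.

Finally, $\psi_v$ annihilates Taylor polynomials of degree less than $\lceil\alpha\rceil$. Thus $\|\bar U_v\|_4\lesssim b^\alpha$ and $\|(\bar X_v,\gamma)\|_4\lesssim b^H\|\gamma\|_V$, and the Cauchy–Schwarz inequality bounds $B_b$. ∎

**Lemma 2.** *We have*
$$\int K_b^2\,E_z\{Y^2(D,\gamma)^2\}\,dz\lesssim\frac{\|\gamma\|_V^2}{\mathcal I(b)},\qquad\int Q_b^2\,E_z\{(D,\gamma)^2(D,\gamma')^2\}\,dz\lesssim\frac{\|\gamma\|_V^2\|\gamma'\|_V^2}{\mathcal I(b)}.$$

*Proof.* The assumptions give $E_zY^4\lesssim1$. We also have
$$\{E_z(D,\gamma)^4\}^{1/4}\lesssim|z_1-z_2|^h\|\gamma\|_V.$$
This is immediate if $h=0$. Otherwise the scans are exact. The Hermite–Genocchi formula then writes $(F(s),\gamma)$ as the integral over a simplex of the $r$th derivative of $(X(\cdot),\gamma)$, evaluated at convex combinations of $s,z_3,\dots,z_{r+2}$. That derivative is $h$-Hölder in $L^4(P)$ by Assumption 2.

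For fixed $z$, the integrands defining $K_b$ and $Q_b$ vanish for $v$ outside an interval of length $b$. The square of each integral is therefore at most $b$ times the integral of the square. On the support of the integrand of $K_b$, we have $|\omega(z_1)|\le b^r$ and $|z_1-z_2|\le b+|z_2-v|$. Each factor $\psi_v$ or $\pi_{l,v}$, $l\ge3$, has squared $L^2$ norm of order $1/b$. The normalizing constant of $\pi_{2,v}$ is at least $\Lambda_b/2$, so
$$\int\pi_{2,v}(s)^2(b+|s-v|)^{2h}ds\le2/\Lambda_b.$$
Consequently,
$$\int K_b^2|z_1-z_2|^{2h}dz\lesssim\begin{cases}b^{-4H+1+2r-(N-1)}/\Lambda_b,&N\ge3,\\ b^{-4H-1+2h},&N=2,\end{cases}$$
and the right side equals $1/\mathcal I(b)$.

In the same way, $\int Q_b^2|z_1-z_2|^{4h}dz\lesssim b^{-4H+3r+4h-1}$. Since $\Lambda_b\le b^{-2h}$, the product of this bound with $\mathcal I(b)$ is at most $b^{r+2h+N-3}\le1$ when $N\ge3$. It equals $b^{2h}\le1$ when $N=2$. ∎

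The next lemma controls weighting by an estimated density. Delyon and Portier (2016) give related results.

**Lemma 3.** *Let $\Xi_i$ be a fixed real function of the data of subject $i$. Put $f(z)=E_z\Xi$ and $s^2=\int E_z\Xi^2dz$. Then*
$$E\Big\{\frac2n\sum_{i\le n/2}\frac{\Xi_i}{\hat\rho(Z_i)}-\int f\Big\}^2\lesssim s^2/n.$$

*Proof.* Given $\hat\rho$, the average has variance $\lesssim s^2/n$ and bias $\int f(\rho/\hat\rho-1)$. Considering the cases $\tilde\rho\ge1/(2A)$ and $\tilde\rho<1/(2A)$ separately gives
$$|\rho/\hat\rho-1+(\tilde\rho-\rho)/\rho|\lesssim(\tilde\rho-\rho)^2.$$
Let $\Pi$ be the projection defining $\tilde\rho$, so that $E\tilde\rho=\Pi\rho$. Taylor's theorem gives $\|\Pi\rho-\rho\|_\infty\lesssim n^{-1/2}$.

The kernel of $\Pi$ is $O(n^{1/2})$ and vanishes unless its arguments share a cube, whose volume is of order $n^{-1/2}$. The fourth-moment formula for an independent sum therefore gives $\sup_zE\{\tilde\rho(z)-\rho(z)\}^4\lesssim n^{-1}$. Since $\|f\|_{L^1}\le\|f\|_{L^2}\le s$, Minkowski's inequality shows that $\int|f|(\tilde\rho-\rho)^2$ has mean square $\lesssim s^2/n$.

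For the linear term, $|\int(f/\rho)(\Pi\rho-\rho)|\lesssim sn^{-1/2}$. The remainder $\int(f/\rho)(\tilde\rho-\Pi\rho)$ is a centered average of the variables $\Pi(f/\rho)(Z_i)$. Its variance is $\lesssim s^2/n$ because $\Pi$ is a contraction. ∎

Lemmas 1–3 and (S1) yield
$$E\{(\hat c-c_b)(\gamma)\}^2\lesssim\frac{\|\gamma\|_V^2}{n_b},\qquad E\{(\hat\Gamma-\Gamma_b)(\gamma,\gamma')\}^2\lesssim\frac{\|\gamma\|_V^2\|\gamma'\|_V^2}{n_b}.\tag{S3}$$

### S3 | Upper bounds

Equip $\mathcal H$ with the norm $\|\gamma\|_\lambda^2=V(\gamma,\gamma)+\lambda J(\gamma,\gamma)$. The functions $\varphi_\nu/(1+\lambda\tau_\nu)^{1/2}$ form an orthonormal basis, and their squared $V$-norms sum to $O(\lambda^{-1/(2k)})$.

*Proof of Theorem 2.* Summing (S3) over this basis shows that the squared Hilbert–Schmidt norm of $\hat\Gamma-\Gamma_b$ has expectation $\lesssim\lambda^{-1/k}/n_b\to0$. By Assumption 2, with probability tending to one,
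$$(\hat\Gamma+\lambda J)(\gamma,\gamma)\ge\|\gamma\|_\lambda^2/(2A)\quad\text{for all }\gamma.$$
On this event, the normal equation gives
$$(\hat\Gamma+\lambda J)(\hat\beta-\beta_0,\cdot)=(\hat c-c_b)-(\hat\Gamma-\Gamma_b)(\beta_0,\cdot)+B_b-\lambda J(\beta_0,\cdot).$$
By (S3) and $\|\beta_0\|_V\lesssim1$, the first two functionals have expected squared dual norm $\lesssim\lambda^{-1/(2k)}/n_b$. The last two have dual norms $\lesssim b^{\alpha-H}$ and at most $\lambda^{1/2}$. Evaluating at $\hat\beta-\beta_0$ proves (3).

For the stated tuning, $n_b\asymp\zeta_n^{-2-1/k}$. Hence $n_b\lambda^{1/k}\asymp\zeta_n^{-2+1/k}\to\infty$, and all three terms have order $\zeta_n$. If $U$ is a polynomial of degree less than $\lceil\alpha\rceil$, then $\bar U_v=0$ and $B_b=0$. ∎

*Proof of Theorem 4(a).* Here $n_b\asymp\eta_n^{-2-1/(2k)}$. Assumptions 1, 2 and 4 give $E\hat V\asymp V$ as quadratic forms, and $\operatorname{var}\hat V(\gamma,\gamma')\lesssim\|\gamma\|_V^2\|\gamma'\|_V^2/n$. Since $k\ge1$, we have $\lambda^{-1/k}/n\le\eta_n^{-2}/n\to0$. The Hilbert–Schmidt argument above shows that $\hat V+\lambda J\asymp V+\lambda J$ with probability tending to one.

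Condition on a third subsample for which this holds. Let $\langle\cdot,\cdot\rangle_*$ be the inner product dual to $\hat V+\lambda J$, so that $\mathcal T_n=\langle\hat c_1,\hat c_2\rangle_*$. The two factors are independent, with a common mean $\mu$ and covariance operator $\mathcal S$. By (S3),
$$\|\mu-c_b\|_*^2\lesssim n_b^{-1},\qquad\|\mathcal S\|\lesssim n_b^{-1},\qquad\operatorname{tr}\mathcal S\lesssim\eta_n^{-1/k}n_b^{-1}.$$
Therefore $E\mathcal T_n=\|\mu\|_*^2$ and
$$\operatorname{var}\mathcal T_n=\operatorname{tr}\mathcal S^2+2\langle\mu,\mathcal S\mu\rangle_*\lesssim\eta_n^4+\eta_n^2\|\mu\|_*^2.$$

Under the null hypothesis, $c_b=B_b$. Hence $\|\mu\|_*\lesssim\eta_n$ and $\mathcal T_n=O_p(\eta_n^2)$.

Under the alternative, for large $n$ we have $\|\beta_0\|_\lambda\le2\|\beta_0\|_V$ and, by Lemma 1, $c_b(\beta_0)\ge\|\beta_0\|_V^2/(2A)$. Thus $\|\mu\|_*\gtrsim a_n\eta_n$. Chebyshev's inequality gives $\mathcal T_n\ge\|\mu\|_*^2/2>a_n\eta_n^2$ with probability tending to one. ∎

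### S4 | A least favorable family

Let $\chi$ be the self-convolution of a smooth, even, nonnegative function supported in $[-1/2,1/2]$, normalized so that $\chi(0)=1$. Define the covariance functions
$$\kappa_a(x)=2H\int_0^ay^{2H-1}\chi(x/y)\,dy=a^{2H}\kappa_1(x/a).$$
The Fourier transform $\hat\chi$ is nonnegative, rapidly decreasing and positive at zero. Hence
$$\hat\kappa_1(\xi)=2H\int_0^1y^{2H}\hat\chi(y\xi)\,dy\asymp(1+|\xi|)^{-2H-1}.\tag{S4}$$

For small $\delta>0$, set
$$b=\delta^{1/(\alpha-H)},\qquad b'=2^{-1/(2H)}b,\qquad d=\lfloor(A\delta^2)^{-1/(2k)}\rfloor.$$
For $\theta\in\{\pm\delta/\sqrt d\}^d$, let $\beta_\theta=\sum_{\nu\le d}\theta_\nu\varphi_\nu$. Then $\|\beta_\theta\|_V=\delta$ and $J(\beta_\theta,\beta_\theta)\le1$.

Let $X^1,X^2,X^3$ be independent centered Gaussian processes whose covariances are $\mathcal C$ times $\kappa_{b'}$, $\kappa_b-\kappa_{b'}$ and $\kappa_1-\kappa_b$, respectively. Define the model $P_\theta$ by
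$$X=X^1+X^2+X^3,\qquad\beta_0=\beta_\theta,\qquad U=-(2X^2+X^3,\beta_\theta).$$
The response errors are independent standard normal variables. In the noisy case, the scan errors are $N(0,\mathcal C)$.

We check that $P_\theta\in\mathcal P$. For a process with covariance $\chi(\cdot/y)$, the $m$th derivative has variance $\lesssim y^{-2m}$, and its increments at lag $x$ have variance $\lesssim y^{-2m}\min(1,x^2/y^2)$. Integrating against $y^{2H-1}dy$ with $m\le\lfloor H\rfloor$ gives the first part of Assumption 2, because $0<H-\lfloor H\rfloor<1$. The second part follows from (S4), since
$$\int|\hat\psi(b\xi)|^2\hat\kappa_1(\xi)\,d\xi\gtrsim b^{2H}\int_1^2|\hat\psi(\xi)|^2d\xi$$
and $\hat\psi$ is a nonzero entire function.

Only scales $y\ge b'$ contribute to $U$. With $m=\lceil\alpha\rceil-1$, the inequality $\min(1,x^2/y^2)\le|x/y|^{2(\alpha-m)}$ gives
$$\|U\|_{(\alpha)}^2\lesssim\delta^2\int_{b'}^1y^{2H-1-2\alpha}dy\lesssim\delta^2b^{2(H-\alpha)}=1.$$
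The constants in these checks depend only on $H$ and $\alpha$. Thus $P_\theta\in\mathcal P$ when $A$ is large enough.

Under $P_\theta$, we have $Y_j=(X^1(T_j)-X^2(T_j),\beta_\theta)+\epsilon_j$. The covariance between scans and responses is governed by
$$g=2\kappa_{b'}-\kappa_b.$$
This function has $\lfloor H\rfloor$ continuous derivatives and satisfies
$$g(0)=0,\qquad g(x)=0\ \text{ for }|x|\ge b,\qquad\|g^{(j)}\|_\infty\lesssim b^{2H-j}\ \text{ for }j\le\lfloor H\rfloor.\tag{S5}$$

Condition on the visit times. The vectors $\mathbf w_\nu=((W_l,\varphi_\nu))_{l\le M}$ are independent $N(0,\Sigma)$, where $\Sigma=\{\kappa_1(S_l-S_{l'})\}$, with the identity added for noisy scans. Under Assumption 1, $\Sigma$ is almost surely invertible by (S4). The response vector $\mathbf y$ is jointly Gaussian with the $\mathbf w_\nu$, and
$$\operatorname{cov}(\mathbf y)=\Omega=I+\delta^2\{\kappa_b(T_j-T_{j'})\},\qquad\operatorname{cov}(\mathbf w_\nu,\mathbf y)=\theta_\nu G,\qquad G_{lj}=g(S_l-T_j).$$
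The residual scans $W_l-\sum_{\nu\le d}(W_l,\varphi_\nu)\mathcal C\varphi_\nu$ are independent of $(\mathbf w_1,\dots,\mathbf w_d,\mathbf y)$ and have a law free of $\theta$. They can therefore be ignored.

**Lemma 4.** *The variable $\Delta=\operatorname{tr}(G^\top\Sigma^{-1}G)$ satisfies $\Delta\le Lb^{2H}$ and $E\Delta\lesssim\mathcal I(b)$.*

*Proof.* Fix a response time $T$, and let $\mathbf g$ be the corresponding column of $G$. The quantity $\mathbf g^\top\Sigma^{-1}\mathbf g$ is the variance of the conditional mean of $(X^1(T)-X^2(T),\varphi_1)$ given $\mathbf w_1$. It is therefore at most $\kappa_b(0)=b^{2H}$.

By (S5), $\mathbf g=0$ unless $0<|S_l-T|<b$ for some $l$. This event has probability $O(b)$ in both designs. For noisy scans, and for $M=1$, we have $\Sigma\succeq I$, so $E\Delta\lesssim b^{4H+1}$ as required.

Now let the scans be exact and $M\ge2$. Order the offsets $S_l-T$ by absolute value as $s_0,\dots,s_{M-1}$. Put $x_l=\max(|s_l|,b)$ for $l<M$ and $x_l=1$ for $l\ge M$. With $m=\lfloor H\rfloor$, we claim that
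$$\mathbf g^\top\Sigma^{-1}\mathbf g\lesssim\frac{b^{4H}}{(x_1\cdots x_m)^2x_{m+1}^{2(H-m)}}=\frac{b^{4H}}{(x_1\cdots x_r)^2x_{r+1}^{2h}}.\tag{S6}$$
The equality follows from the definitions of $r$ and $h$. If $x_{m+1}\le2b$, the inequality follows from the bound $b^{2H}$. We may therefore assume that $x_{m+1}>2b$ and $|s_0|<b$.

*Step 1: divided differences.* For $l<M$, let $j$ be the largest index not exceeding $l$ with $|s_j|\le2b$. Then $j\le m$. Since $g$ vanishes at $s_{j+1},\dots,s_l$,
$$g[s_0,\dots,s_l]=\tilde g[s_0,\dots,s_j],\qquad\tilde g(x)=\frac{g(x)}{\prod_{i=j+1}^l(x-s_i)},$$
where $\tilde g=0$ outside $[-b,b]$. On that interval, $|x-s_i|\ge x_i/2\ge b$ for $j<i\le l$. Leibniz's rule and (S5) give $\|\tilde g^{(j)}\|_\infty\lesssim b^{2H-j}/(x_{j+1}\cdots x_l)$. The mean value theorem for divided differences now yields
$$|g[s_0,\dots,s_l]|\lesssim b^{2H}/(x_1\cdots x_l).\tag{S7}$$

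*Step 2: an interpolant.* Among the $M+1$ radii $2^jx_{m+1}$, $0\le j\le M$, choose a radius $a$ such that no $|s_l|$ lies in $(a,2a)$. Let $p$ be the polynomial interpolating $g$ at the offsets in $[-a,a]$. Fix a smooth function $\phi$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Then $f(x)=p(x)\phi(x/a)$ agrees with $g$ at every offset.

We have $a/x_l\ge1$ for $l\le m$ and $a/x_l\le2^M$ for $l>m$. By Newton's formula and (S7), the coefficients of $x\mapsto p(ax)$ are therefore bounded by a constant times
$$\Theta=b^{2H}a^m/(x_1\cdots x_m).$$
Thus $f(a\,\cdot)/\Theta$ lies in a bounded subset of a fixed finite-dimensional space of smooth compactly supported functions. Using (S4), $a\le2^M$ and a change of variables, we obtain
$$\int|\hat f|^2/\hat\kappa_1\lesssim\Theta^2a^{-2H}.$$
For $\mathbf t\in\mathbb R^M$, Fourier inversion and the Cauchy–Schwarz inequality give
$$(\mathbf t^\top\mathbf g)^2=\Big\{\sum_lt_lf(S_l-T)\Big\}^2\le\mathbf t^\top\Sigma\mathbf t\cdot\frac1{2\pi}\int|\hat f|^2/\hat\kappa_1.$$
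Hence $\mathbf g^\top\Sigma^{-1}\mathbf g\lesssim\Theta^2a^{-2H}$. This proves (S6), since $a\ge x_{m+1}$ and $m<H$.

*Step 3: averaging over visits.* Sum over the possible orderings and bound the joint density by $A$. Over an offset $s\in[-1,1]$, the factor $\max(|s|,b)^{-2}$ integrates to $O(1/b)$, and $\max(|s|,b)^{-2h}$ integrates to $O(\Lambda_b)$.

In the asynchronous design, the restriction $|s_0|<b$ contributes a further factor $b$, so $E\Delta\lesssim b^{4H+1-r}\Lambda_b$. In the synchronous design, $s_0=0$, and $\mathbf g=0$ unless $|s_1|<b$. This gives $E\Delta\lesssim b^{4H-r}\Lambda_b$ for $r\ge1$ and $E\Delta\lesssim b^{4H+1-2h}$ for $r=0$. In each case the bound is $\mathcal I(b)$. ∎

### S5 | Lower bounds

We apply the hypercube and mixture methods (Tsybakov, 2009; Ingster & Suslina, 2003) to the family of Section S4.

*Proof of Theorem 3.* Given the times and scans, $\mathbf y$ is Gaussian with mean $\sum_\nu\theta_\nu G^\top\Sigma^{-1}\mathbf w_\nu$. Its conditional covariance $\Omega-\delta^2G^\top\Sigma^{-1}G$ does not depend on the signs of $\theta$. This covariance is at least $I$, because the response errors are independent of everything else.

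If $\theta$ and $\theta'$ differ in one coordinate, Lemma 4 therefore gives
$$\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\le\frac{2n\delta^2}{d}E\Delta\lesssim n\,\delta^{2+1/k+q/(\alpha-H)}\{\log(1/\delta)\}^\iota.$$
Take $\delta=c_0\zeta_n$, with $c_0$ small enough that the divergence is at most $1/2$ for large $n$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Give $\theta$ the uniform prior, and estimate the sign of $\theta_\nu$ by that of $V(\tilde\beta,\varphi_\nu)$. Each sign is wrong with probability at least $1/4$. The proportion of wrong signs is therefore at least $1/8$ with probability at least $1/7$. On that event, Bessel's inequality gives $\|\tilde\beta-\beta_\theta\|_V^2\ge\delta^2/8$. ∎

*Proof of Theorem 4(b).* Take $\delta=\eta_n/a_n$. Let $P_0\in\mathcal P$ have the same scans, $\beta_0=0$ and $U=0$. Given the times, let its response errors be $N(0,\Omega)$ and independent of $X$ and the scan errors. Write $\mathcal L_\theta$ for the one-subject likelihood ratio of $P_\theta$ to $P_0$, and put $\tilde G=\Sigma^{-1/2}G\Omega^{-1/2}$.

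For symmetric matrices $E_1,E_2$ of norm less than one, Gaussian integration shows that the likelihood ratios of $N(0,I+E_1)$ and $N(0,I+E_2)$ to $N(0,I)$ have inner product $\det(I-E_1E_2)^{-1/2}$. After whitening, the perturbation for $P_\theta$ has zero diagonal blocks and off-diagonal block $\theta\otimes\tilde G$. Also, $\operatorname{tr}\tilde G^\top\tilde G\le\Delta\le L$. Hence, once $\delta^2L\le1/2$,
$$E_0(\mathcal L_\theta\mathcal L_{\theta'}\mid\text{times})=\det\{I-(\theta^\top\theta')\tilde G^\top\tilde G\}^{-1}\le1+2|\theta^\top\theta'|\Delta.$$

Let $\bar P$ be the uniform mixture of the $P_\theta^n$, and let $\sigma_d$ be a sum of $d$ independent random signs. Averaging over the times and over independent $\theta,\theta'$ gives
$$1+\chi^2(\bar P,P_0^n)\le E\exp(u_n|\sigma_d|/\sqrt d),\qquad u_n=\frac{2n\delta^2E\Delta}{\sqrt d}\lesssim\frac{1+\log a_n}{a_n^2}\to0.$$
The variables $\sigma_d/\sqrt d$ are uniformly sub-Gaussian, so the expectation tends to one. The total variation distance between $\bar P$ and $P_0^n$ thus tends to zero, which proves the claim. ∎

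*Proof of Theorem 5.* For (a), fix $\delta$ small enough that $b\le\min(b_0,1/2)$ and $d\ge1$. By (S5), $G=0$ almost surely. Hence $P_\theta$ and $P_0$ give the same law to the observed data.

For (b), let $\beta$ be a small nonzero multiple of $\varphi_1$. Let $X$ and $X^*$ be independent centered Gaussian processes with covariance $\kappa_1(s-t)\mathcal C$. Let $X^0\sim N(0,\mathcal C)$ be independent of both and constant in time. Consider two models without scan errors.

- The first has covariate $X$, slope $\beta$, $U=0$ and $\epsilon_j=(X^*(T_j),\beta)$.
- The second has covariate $(X+X^0)/\sqrt2$, slope $2\beta$, $U=-\sqrt2(X^0,\beta)$ and $\epsilon_j=0$.

Both satisfy Assumptions 2–5 for large $A$, by the checks in Section S4 and because $\psi_v$ annihilates constants. Given the times, the observations are centered and jointly Gaussian in each model. In both, the single scan has covariance $\mathcal C$, its covariance with $Y_j$ is $\kappa_1(S_1-T_j)\mathcal C\beta$, and $\operatorname{cov}(Y_j,Y_{j'})=2\|\beta\|_V^2\kappa_1(T_j-T_{j'})$. The two laws therefore coincide. ∎
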